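# Robust Primal Recovery for Network Coding Based Multicasting: An Integration by Parts Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wu and Kung allocate bit-rates for a coded multicast session by minimizing a dual function and recovering the rates from the link prices. Their main theorem assumes that an optimum exists, that the utility is strictly concave, that the link costs are strictly convex, and that these functions are twice continuously differentiable. It bounds the squared error of the recovered rates, for nearly optimal prices, by the dual suboptimality divided by the curvature at the optimum, whenever that curvature is positive. This paper proves the theorem, with the same assumptions and constants, by one integration by parts and one truncation. The only result imported is the absence of a duality gap. The proof gives a single inequality for the throughput and all links together, and it closes two gaps in the original argument.**

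***Index Terms*— Multicast, network coding, dual, primal recovery, error bound, Bregman distance.**

## I. Introduction

Let a source $s$ multicast to a set of destinations $T$ over a finite directed graph $G=(V,E)$ with finite link capacities $\boldsymbol c$. With network coding, link bit-rates $\boldsymbol g$ support a throughput $r$ exactly when $r$ is at most the minimum $s$–$t$ cut capacity $\rho_{s,t}(\boldsymbol g)$ for every $t\in T$ [2]. Given a utility $U$, link costs $p_{vw}$, and bounds $0\le r_0\le r_1\le\infty$, Wu and Kung [1] choose the operating point by solving

$$
\begin{aligned}
U^*_{\rm net}\triangleq\max\quad & U_{\rm net}(r,\boldsymbol g)\triangleq U(r)-\sum_{vw\in E}p_{vw}(g_{vw})\\
\text{subject to:}\quad & r\le\min_{t\in T}\rho_{s,t}(\boldsymbol g),\quad r\in[r_0,r_1],\quad \boldsymbol 0\le\boldsymbol g\le\boldsymbol c.
\end{aligned}\tag{1}
$$

Their algorithm adjusts link prices to minimize a dual function, and it reads off $(r,\boldsymbol g)$ by maximizing the Lagrangian at the current prices. The prices are rarely exactly optimal, so the dual value exceeds its minimum by some $d\ge0$. Their robustness theorem [1, Theorem 2] controls the resulting error. Assume that (1) has a solution and that $-U$ and the $p_{vw}$ are strictly convex and twice continuously differentiable. Then, for small $d$, the squared error is at most $2d(1+\epsilon)$ divided by the relevant second derivative at the optimum, provided that this derivative is positive.

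The objective here is a short proof of that theorem at full strength.

### A. Overview of the proof

The curvature in the bound is measured at the optimum, but the recovered point is not known in advance to lie near the optimum. Two steps deal with this.

*1) Integration by parts along a segment:* We restrict the Lagrangian to the segment from the optimum to the recovered point. Integration by parts bounds $d$ from below by a sum of scalar integrals, one for the throughput and one for each link. The prices do not appear in the integrands.

*2) Truncation:* Each integral starts at the optimum, where the curvature is known, and it can only grow as its endpoint moves away. It is therefore at least a quadratic capped at a fixed level $\delta$. When $d<\delta$, no cap can be reached, and the theorem follows.

### B. Related works on primal error bounds

The proof in [1] uses two lemmas and 24 numbered equations. It splits the dual function into subproblems, and then compares second derivatives at three points for each scalar subproblem. It also has two gaps.[^1] First, its Lemma 5 infers a strictly negative second derivative from strict concavity. For $f(x)=-x^4$ on $[-1,1]$, that lemma would give $x^2\le(1+\epsilon)x^2/6$ for all small $x$, which is false when $\epsilon<5$. Second, $\delta$ is chosen after the prices are fixed, whereas the convergence corollary in [1] needs one $\delta$ for all prices.

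The shortest related argument we know assumes that the objective is *strongly* concave, with a modulus $\sigma>0$ on the whole domain. It bounds the squared error by $2d/\sigma$; see Lu and Johansson [3, Theorem 3.2] and, for network utility maximization, Beck et al. [4]. This does not give the theorem of [1], since $\sigma$ can be far below the curvature at the optimum, or zero. Dantas et al. [5, Sec. 3] use a local modulus, but it must hold on a set already known to contain both points. Along that route, one must first prove that the recovered point is close to the optimum, and then apply the quadratic bound. The proof below has no such preliminary stage, and it needs neither the subproblems nor the three-point comparison of [1].

The ingredients are classical, and we claim only their arrangement into this proof. The integrals in the first step are Bregman distances [6]. Their relation to dual values is known: see Gower and Richtárik [7, Proposition 2.2] for quadratic objectives, and Csiszár and Matúš [8] for strictly convex functionals under moment constraints. The latter work also uses the monotonicity on which our second step rests [8, Lemma 2.5]. The idea that convexity delivers closeness and a local estimate together is that of Hjort and Pollard [9]; see also Spokoiny [10, Theorem 3.2].

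[^1]: Statement and equation numbers for [1] refer to the manuscript revised Apr. 26, 2006.

## II. The Basic Argument

We work under the assumptions of [1]:

**A1:** Problem (1) has an optimal solution.

**A2:** $U:\mathbb R_+\to\mathbb R$ is strictly concave, and every $p_{vw}:\mathbb R_+\to\mathbb R$ is strictly convex.

**A3:** $U$ and the $p_{vw}$ are twice continuously differentiable.

Dots denote derivatives, taken one-sided at endpoints. By A1 and A2, the optimum $(r^*,\boldsymbol g^*)$ is unique.

### A. Flow formulation and dual function

Let $Z$ be the set of triples $\boldsymbol z=(r,\boldsymbol g,\boldsymbol f)$ such that $r\in[r_0,r_1]$, $\boldsymbol 0\le\boldsymbol g\le\boldsymbol c$, and each $\boldsymbol f_t$, $t\in T$, is a nonnegative $s$–$t$ flow of value $r$. These conditions are linear, so $Z$ is a polyhedron. By the Max-Flow-Min-Cut Theorem, (1) amounts to maximizing $U_{\rm net}$ over those $\boldsymbol z\in Z$ with $\boldsymbol f_t\le\boldsymbol g$ for all $t$. Fix an optimal $\boldsymbol z^*=(r^*,\boldsymbol g^*,\boldsymbol f^*)$.

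For prices $\boldsymbol\lambda\ge\boldsymbol 0$ (written $\boldsymbol\varepsilon$ in [1]), the Lagrangian and the dual function are

$$
L(\boldsymbol z,\boldsymbol\lambda)\triangleq U_{\rm net}(r,\boldsymbol g)+\sum_{t\in T}\boldsymbol\lambda_t^T(\boldsymbol g-\boldsymbol f_t),\qquad
D(\boldsymbol\lambda)\triangleq\sup_{\boldsymbol z\in Z}L(\boldsymbol z,\boldsymbol\lambda).
$$

Since the constraints are linear, there is no duality gap: $D$ has a minimizer $\boldsymbol\lambda^*\ge\boldsymbol 0$, and $D(\boldsymbol\lambda^*)=U^*_{\rm net}$. Appendix A recalls why. Put

$$
d\triangleq D(\boldsymbol\lambda)-D(\boldsymbol\lambda^*)=D(\boldsymbol\lambda)-U^*_{\rm net}.
$$

The *recovered point* $(r(\boldsymbol\lambda),\boldsymbol g(\boldsymbol\lambda))$ is the $(r,\boldsymbol g)$-part of a maximizer $\hat{\boldsymbol z}$ of $L(\cdot,\boldsymbol\lambda)$ over $Z$. It is unique by A2. As in [1], we take a maximizer to exist. This is automatic when $r_1<\infty$, and Appendix B treats the remaining case.

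To handle the throughput and the links alike, let $i$ range over $\{0\}\cup E$ and write

$$
x_0=r,\quad\phi_0=-U,\qquad x_{vw}=g_{vw},\quad\phi_{vw}=p_{vw}.
$$

Thus $L(\boldsymbol z,\boldsymbol\lambda)$ is $-\sum_i\phi_i(x_i)$ plus a linear function of $\boldsymbol z$, and every $\ddot\phi_i$ is nonnegative. Let $m_i\triangleq\ddot\phi_i(x_i^*)$ be the curvature at the optimum, and let $\Delta_i\triangleq x_i(\boldsymbol\lambda)-x_i^*$ be the error.

### B. The robustness theorem

**Theorem 1 (Robustness of primal recovery):** Assume A1, A2 and A3.

(i) For every $\epsilon>0$ there is a $\delta>0$ such that, for all $\boldsymbol\lambda\ge\boldsymbol 0$ with $d<\delta$,

$$
\sum_i m_i\Delta_i^2\le 2d(1+\epsilon).\tag{2}
$$

In particular, each of the following bounds holds whenever its denominator is nonzero:

$$
\|\boldsymbol g(\boldsymbol\lambda)-\boldsymbol g^*\|^2\le\frac{2d(1+\epsilon)}{\min_{vw\in E}\ddot p_{vw}(g^*_{vw})},\qquad
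(r(\boldsymbol\lambda)-r^*)^2\le\frac{2d(1+\epsilon)}{-\ddot U(r^*)}.\tag{3}
$$

(ii) If the $p_{vw}$ are quadratic, then for all $\boldsymbol\lambda\ge\boldsymbol 0$,

$$
\|\boldsymbol g(\boldsymbol\lambda)-\boldsymbol g^*\|^2\le\frac{2d}{\min_{vw\in E}\ddot p_{vw}(g^*_{vw})}.\tag{4}
$$

*Remark:* The bounds (3) and (4) are (34)–(36) of [1], which assert nothing when a denominator vanishes. Inequality (2) is stronger than (3), and it allows any of the $m_i$ to be zero.

*Proof:* For $0\le\theta\le1$, let $\ell(\theta)\triangleq L((1-\theta)\boldsymbol z^*+\theta\hat{\boldsymbol z},\boldsymbol\lambda)$. The segment lies in $Z$, so $\ell$ is largest at $\theta=1$. Hence $\ell(1)=D(\boldsymbol\lambda)$ and $\dot\ell(1)\ge0$. Also $\ell(0)\ge U^*_{\rm net}$, because $\boldsymbol f_t^*\le\boldsymbol g^*$. Since $-\ddot\ell(\theta)=\sum_i\Delta_i^2\ddot\phi_i(x_i^*+\theta\Delta_i)$, integration by parts and the substitutions $u=\theta\Delta_i$ give

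$$
d\ \ge\ \ell(1)-\ell(0)-\dot\ell(1)
=-\int_0^1\theta\,\ddot\ell(\theta)\,\mathrm d\theta
=\sum_i\int_0^{\Delta_i}u\,\ddot\phi_i(x_i^*+u)\,\mathrm du.\tag{5}
$$

Every integral in the sum is nonnegative, whatever the sign of $\Delta_i$. If $\phi_i$ is quadratic, the $i$-th integral equals $m_i\Delta_i^2/2$. This proves (ii).

For (i), let $w_i\triangleq m_i/(1+\epsilon)$. Choose $\delta>0$ such that, for every $i$, we have $\ddot\phi_i(x_i^*+u)\ge w_i$ whenever $w_iu^2/2\le\delta$ and $x_i^*+u\ge0$. Continuity of $\ddot\phi_i$ allows this when $m_i>0$, and it is automatic when $m_i=0$. The choice does not involve $\boldsymbol\lambda$.

In the $i$-th integral, move from $0$ toward $\Delta_i$, stopping early if $w_iu^2/2$ reaches $\delta$. The part traversed has $\ddot\phi_i\ge w_i$, and any remaining part contributes a nonnegative amount. Therefore

$$
d\ \ge\ \sum_i\min\left\{\tfrac12w_i\Delta_i^2,\ \delta\right\}.\tag{6}
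$$

If $d<\delta$, none of these minima can equal $\delta$. So $\sum_i w_i\Delta_i^2/2\le d$, which is (2). Dropping terms from (2) gives (3). ■

### C. Economic interpretation

Denote the $i$-th integral in (5) by $B_i(\Delta_i)$. For a link, it is the area between the marginal cost curve and the horizontal line at the recovered marginal cost, taken from the optimal bit-rate to the recovered one. This is the familiar triangle of deadweight loss. Inequality (5) says that all these triangles together have area at most $d$. A triangle with base $|\Delta_i|$ and slope close to $m_i$ has area close to $m_i\Delta_i^2/2$, which explains the constant.

### D. Illustrative examples

Take a single link from $s$ to $t$ with capacity $2$ and increasing cost $p$, and let $r_0=r_1=1$. Then $g^*=1$. For $|\Delta|\le1$, the price $\lambda=\dot p(1+\Delta)$ gives $g(\lambda)=1+\Delta$ and

$$
d=p(1)-p(1+\Delta)+\Delta\,\dot p(1+\Delta)=\int_0^\Delta u\,\ddot p(1+u)\,\mathrm du.
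$$

Thus (5) holds with equality.

*1) A quadratic cost:* For $p(g)=g^2/2$ we get $d=\Delta^2/2$, so (4) is attained.

*2) A cubic cost:* For $p(g)=g^3$ we get $d=\Delta^2(3+2\Delta)$. Hence, for $\Delta\ne0$,

$$
\frac{\ddot p(g^*)\Delta^2}{2d}=\frac{3}{3+2\Delta}.
$$

The ratio exceeds $1$ for every $\Delta<0$, so $\epsilon$ cannot be set to zero in (2). It equals $3$ at $\Delta=-1$, so the condition $d<\delta$ cannot be dropped. Since $\ddot p(0)=0$, the bound based on a global modulus gives nothing here.

## III. Dealing with Vanishing Curvature

Assumption A2 permits $m_i=0$, and then no bound of the form $\Delta_i^2\le Cd$ need hold. In the single-link example, $p(g)=(g-1)^4+4g$ gives $d=3\Delta^4$. Nevertheless, (5) still yields convergence.

**Corollary 1 (Convergence of recovered points):** Assume A1, A2 and A3. Let $\boldsymbol\lambda^{(k)}\ge\boldsymbol 0$ be prices at which the Lagrangian has a maximizer. If $D(\boldsymbol\lambda^{(k)})\to D(\boldsymbol\lambda^*)$, then $r(\boldsymbol\lambda^{(k)})\to r^*$ and $\boldsymbol g(\boldsymbol\lambda^{(k)})\to\boldsymbol g^*$.

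*Proof:* By strict convexity, the continuous nonnegative function $\ddot\phi_i$ cannot vanish throughout an interval. Hence $B_i(\Delta)$ increases strictly from $0$ as $\Delta$ moves away from $0$ in either direction. By (5), $B_i(\Delta_i^{(k)})\to0$, and so $\Delta_i^{(k)}\to0$. ■

## IV. Conclusion

Under A1–A3, the robustness theorem of Wu and Kung follows from two inequalities. The first, (5), comes from integrating the Lagrangian by parts along one segment. The second, (6), caps each resulting integral at a level that does not depend on the prices. Together they give the original constants and one joint bound for the throughput and the links. The first also gives convergence of the recovered points where the curvature vanishes.

## Appendix

### A. Review: absence of a duality gap

We use linear programming duality in the following form; see, e.g., [11]. Let $Z$ be a polyhedron, $h$ an affine function and $A$ a matrix. If $\max\{h(\boldsymbol z):\boldsymbol z\in Z,\ A\boldsymbol z\le\boldsymbol 0\}$ has the finite value $h^*$, then some $\boldsymbol\lambda^*\ge\boldsymbol 0$ satisfies $h(\boldsymbol z)-\boldsymbol\lambda^{*T}A\boldsymbol z\le h^*$ for all $\boldsymbol z\in Z$.

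Let $A\boldsymbol z$ stack the vectors $\boldsymbol f_t-\boldsymbol g$, and let $h$ be the tangent affine function of $U_{\rm net}$ at $\boldsymbol z^*$. By first-order optimality, $\boldsymbol z^*$ solves this linear program, so $h^*=U^*_{\rm net}$. By concavity, $U_{\rm net}\le h$ on $Z$, and hence $D(\boldsymbol\lambda^*)\le U^*_{\rm net}$. Conversely, $D(\boldsymbol\lambda)\ge L(\boldsymbol z^*,\boldsymbol\lambda)\ge U^*_{\rm net}$ for every $\boldsymbol\lambda\ge\boldsymbol 0$.

### B. Existence of the recovered point

If some destination is unreachable from $s$, then $r=0$ throughout $Z$, and zero flows are cheapest. Otherwise, the cheapest flows of value $r$ follow shortest paths, and their cost is linear in $r$. In both cases, maximizing $L$ separates into a continuous maximization over $\boldsymbol g$ in a compact box and another over $r$ in a closed interval. So $\boldsymbol g(\boldsymbol\lambda)$ is always defined, and a full maximizer exists when $r_1<\infty$.

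When $r_1=\infty$, the supremum over $r$ may not be attained, but none of the bounds (3) and (4) is lost. Replace $r_1$ by a finite $R>r^*$. This leaves $\boldsymbol z^*$, $U^*_{\rm net}$, $\delta$ and $\boldsymbol g(\boldsymbol\lambda)$ unchanged, and it does not increase $d$. Theorem 1 for the modified problem therefore gives both bounds on $\boldsymbol g(\boldsymbol\lambda)$.

If moreover $\ddot U(r^*)<0$ and $d<\delta$, it bounds the recovered throughput independently of $R$. For large $R$, the added constraint is then inactive. By concavity, the maximizer for the modified problem also maximizes $L$ over the original $Z$. Thus $r(\boldsymbol\lambda)$ exists and satisfies (3).
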